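\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Exact Recovery of All Frequent Patterns\\ by Random Intersection Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Intersection Chains search for frequent patterns of $p$ categorical features by intersecting random records. Lin and Gao proved that, if no frequency falls in a gap below the threshold, any one pattern is classified correctly with high probability. The number of chains they need is exponential in the inverse width of the gap. Under the same hypothesis we classify all patterns correctly at once, with a number of chains polynomial in the inverse width and logarithmic in $p$. For a threshold $\theta\le 1/e$, a relative gap $\eps\le 1/2$ and a failure probability $\eta$, our method reads
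\[
O\!\left(\frac{1}{\eps^2\theta}\left(k\log\Big(e+\frac pk\Big)+\log\frac3\eta\right)\right)
\quad\text{records, where } k=\frac{\log(1/\theta)}{\eps}.
\]
Earlier worst-case sampling bounds that cover patterns of every order are linear in $p$. The method extends a pattern to its strong closure in the sample before counting it. We prove that no procedure can use fewer records, up to a constant factor, when $\theta\le 1/100$, $\eps\ge\theta\log(1/\theta)$ and $p\ge16k$. We also show that thresholding the sample frequencies cannot attain this rate.
\end{abstract}

\section{Introduction}

A combination of categorical values can be informative even when none of its parts is. A common first step in looking for such combinations is to find those that are frequent in a class. Their number can be exponential in the number $p$ of features, and the data set may be too large to scan. It is therefore natural to ask how many random records determine which patterns are frequent.

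\citet{shah14} proposed to generate candidates by intersecting random records along the branches of a tree. \citet{lin21} replaced the trees by $M$ chains of length $D$, and declared a pattern frequent if it lies in the last node of some chain. Their main result, Theorem~1 of that paper, says that $M$ and $D$ can be chosen so that each frequent pattern is returned with probability at least $1-\eta_1$ and each infrequent one with probability at most $\eta_2$. The choice depends on the two frequencies $p_2<p_1$ nearest to the threshold on either side. This guarantee concerns one pattern at a time, so the output may still contain many errors. Moreover, $M$ grows exponentially with
\begin{equation}\label{eq:rho}
\rho=\frac{\log(1/p_1)}{\log(p_1/p_2)} .
\end{equation}

A separate line of work mines a subsample at a slightly lowered threshold \citep{toivonen96}. For a single pattern, a Chernoff bound shows that this avoids the exponential cost. The difficulty is to treat all patterns together. With $p_1=\theta$ and $p_2=(1-\eps)\theta$, \citet{chak09} do so with
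\begin{equation}\label{eq:old}
O\!\left(\frac{1}{\eps^2\theta}\Big(p+\log\frac1{\theta\eta}\Big)\right)
\end{equation}
records. \citet{riondato14} give bounds in terms of the VC dimension and the d-index. For categorical data with at least $p$ distinct records, the d-index equals $p$. \citet{vandin14} and \citet{pellegrina20} choose the threshold from the data, using the negative border and Rademacher averages. \citet{pietra10} obtain a bound logarithmic in the number of items by restricting the order of the patterns. Lower bounds on the memory of frequency sketches are given by \citet{liberty16} and \citet{chierichetti26}. We know of no earlier result showing that a gap at the threshold removes the linear dependence on $p$ for patterns of unrestricted order.

Our method uses the strongly closed itemsets of \citet{boley09}, which lose a prescribed amount of support whenever an item is added. Those authors introduced the corresponding closure operator, and \citet{trabold20} approximate the family of strongly closed sets from a reservoir sample. We use the operator for a different purpose, namely to keep the sample from overfitting. The method has three steps.
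\begin{enumerate}
\item Generate $M$ short chains and store their last nodes.
\item Given a pattern, keep adding items that remove only a few of the stored nodes containing it.
\item Accept the pattern if enough stored nodes contain the result.
\end{enumerate}

The contributions are as follows.
(1) Under the hypothesis of \citet{lin21}, the method returns exactly the family of frequent patterns with probability $1-\eta$. The number of chains is cubic in $\rho$ and logarithmic in $p$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rho}).
(2) The same theorem gives a guarantee for data sets without a gap.
(3) We prove matching lower bounds, in a stated range of parameters, for every procedure that reads random records (Theorem~\ref{thm:lower}).
(4) We show that neither the original rule nor any threshold on sample frequencies attains our rate (Propositions~\ref{prop:old} and~\ref{prop:threshold}).

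Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} presents the method and the main theorem. Section~\ref{sec:comp} treats its computational cost and Section~\ref{sec:opt} its optimality. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

An \emph{item} is a feature together with one of its values. The set of items is finite, but its size does not enter our bounds. A record is a set of $p$ items, and a \emph{pattern} is any set of items. We fix one class and let $X$ be a uniformly chosen record of that class. The \emph{frequency} of a pattern $s$ is
\[
p_s=\PP(s\subseteq X).
\]
Our upper bounds hold for any distribution of $X$ with $|X|\le p$. Records are drawn independently, and logarithms are natural.

Fix $0<p_2<p_1<1$. A pattern is \emph{frequent} if $p_s\ge p_1$ and \emph{infrequent} otherwise. The data set has the \emph{gap} $(p_2,p_1)$ if no frequency lies in this open interval. Given a threshold $\theta$, \citet{lin21} take $p_1=\min\{p_s:p_s\ge\theta\}$ and $p_2=\max\{p_s:p_s<\theta\}$, and then the gap holds by definition. If this gives $p_2=0$ or $p_1=1$, we shrink the interval. The proof of their theorem concerns the patterns found before their final filtering by confidence, and we study the same stage.

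A pattern $t$ is \emph{stable} if
\[
p_t\ge p_1\qquad\text{and}\qquad p_{t\cup\{x\}}\le \frac{p_2}{p_1}\,p_t\quad\text{for every item }x\notin t .
\]
This is the condition $\nu\le p_2/p_1$ on the parameter $\nu$ of \citet{shah14}. When the gap holds, every maximal frequent pattern is stable.

A \emph{chain} of length $D$ is the sequence of successive intersections of $D$ random records. Its last node is the \emph{tail}. A tail contains $s$ with probability $p_s^D$.

\section{Random Intersection Chains}\label{sec:alg}

We first show that the exponential cost is inherent in the original rule. We then describe the rule that replaces it.

\subsection{The Original Rule}

The rule of \citet{lin21} returns all subsets of the $M$ tails. No choice of $D$ makes it efficient when the gap is narrow.

\begin{proposition}\label{prop:old}
Let $\eta_1,\eta_2\in(0,1)$. Suppose the original rule returns a pattern of frequency $p_1$ with probability at least $1-\eta_1$, and a pattern of frequency $p_2$ with probability at most $\eta_2$. Then
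\[
M\ge(1-\eta_1)\left(\frac{1-\eta_1}{\eta_2}\right)^{\rho}.
\]
\end{proposition}

\subsection{Random Intersection Chains with Closure}

Set
\begin{equation}\label{eq:param}
D=\left\lceil\frac1{\log(1/p_1)}\right\rceil,\qquad
\phi=p_1^D,\qquad
\eps=\min\left\{\frac12,\ 1-\Big(\frac{p_2}{p_1}\Big)^D\right\},
\end{equation}
and
\begin{equation}\label{eq:param2}
k=\frac{\log(1/\phi)}{\eps},\qquad
\Lambda=\log\Big(e+\frac pk\Big),\qquad
\delta=\frac{\eps\phi}2,\qquad
\psi=\phi-\delta .
\end{equation}
Then $p_1/e\le\phi\le1/e$, $k\ge2$, $\Lambda\ge1$ and $\psi\ge3\phi/4>\delta$. If $p_1\le1/e$, then $D=1$ and each tail is a single record. Longer chains serve to bring a high threshold down to this range.

Let $Z_1,\dots,Z_M$ be the tails of $M$ independent chains of length $D$. Write
\[
f(s)=p_s^D,\qquad \hat f(s)=\frac1M\,\#\{m:s\subseteq Z_m\}.
\]
Following \citet{boley09}, call $t$ \emph{$\delta$-closed} if $\hat f(t)-\hat f(t\cup\{x\})\ge\delta$ for every item $x\notin t$. The output is the family
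\begin{equation}\label{eq:L}
L=\{s:\ s\subseteq t\text{ for some $\delta$-closed $t$ with }\hat f(t)\ge\psi\}.
\end{equation}
It is represented by the stored tails, and Algorithm~\ref{alg:test} decides membership in it.

\begin{algorithm}
\caption{CloseAndCount: decide whether a pattern is returned}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE $s$ (a pattern); $Z_1,\dots,Z_M$ (the tails); $\delta$, $\psi$
\STATE $t\leftarrow s$
\WHILE{$\hat f(t)\ge\psi$ and some $x\notin t$ has $\hat f(t)-\hat f(t\cup\{x\})<\delta$}
\STATE $t\leftarrow t\cup\{x\}$
\ENDWHILE
\STATE accept $s$ if $\hat f(t)\ge\psi$, and reject it otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$, let the parameters be as in \eqref{eq:param} and \eqref{eq:param2}, and let
\begin{equation}\label{eq:M}
M\ge\frac8{\eps^2\phi}\left(12k\Lambda+\log\frac3\eta\right).
\end{equation}
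For every data set, with probability at least $1-\eta$ both of the following hold.
\begin{enumerate}
\item[(a)] Every $s\in L$ has $p_s>p_2$.
\item[(b)] $L$ contains every subset of every stable pattern.
\end{enumerate}
In particular, if the data set has the gap $(p_2,p_1)$, then
\[
\PP\big(L=\{s:p_s\ge p_1\}\big)\ge1-\eta .
\]
\end{theorem}

\begin{corollary}\label{cor:rho}
If the data set has the gap $(p_2,p_1)$, the frequent patterns are recovered exactly with probability at least $1-\eta$ from
\[
M=O\!\left(\frac{(1+\rho)^2}{p_1}\left(\Big(\rho+\log\frac e{p_1}\Big)\log(2p)+\log\frac3\eta\right)\right)
\]
chains. The implied constant is absolute.
\end{corollary}

Taking $\eta=\min\{\eta_1,\eta_2\}$ gives the conclusion of \citet{lin21} for all patterns on a single event. Compared with \eqref{eq:old}, the term $p$ has become $k\log(e+p/k)$, which is much smaller when $p\gg k$. Frequent patterns may still have any order up to $p$. The bound \eqref{eq:old} keeps one advantage: it finds all frequent patterns even without a gap, whereas (b) covers the subsets of stable ones.

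For example, take $p_1=0.1$, $p_2=0.09$, $p=10^6$ and all error probabilities equal to $0.01$. By Proposition~\ref{prop:old}, the original rule needs more than $10^{43}$ chains for its one-pattern guarantee. Theorem~\ref{thm:main} gives exact recovery from $2.4\times10^7$ records.

The proof uses chains a second time, as a counting device. A stable pattern is itself produced by a chain with probability $e^{-O(k\Lambda)}$, so there are few stable patterns. Likewise, a $\delta$-closed pattern can be reproduced from a small number of the stored tails, and the remaining tails give an independent test of it. The first observation refines the survival calculation of \citet{shah14}, which is a form of dependent random choice \citep{fox11}. The second is a randomized version of the sample compression argument of \citet{littlestone86}.

\section{Computational Complexity}\label{sec:comp}

Generating the tails reads $MD$ records, and storing them takes $O(Mp)$ words. Queries are also cheap.

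\begin{proposition}\label{prop:query}
Algorithm~\ref{alg:test} accepts $s$ if and only if $s\in L$. It uses $O(Mp^2)$ dictionary operations.
\end{proposition}

Since $L$ is closed under taking subsets, a depth-first search over the items seen in the tails lists $L$ with polynomial delay. One may prefer the output format of \citet{lin21}, a list of tails whose subsets form the answer. Such a list is obtained by using Algorithm~\ref{alg:test} to filter the candidate search of \citet{shah14}.

\begin{corollary}\label{cor:list}
Assume the gap $(p_2,p_1)$ and \eqref{eq:M}, and put $R=2p_1^{-2}(2p)^\rho$. Generate $\lceil R\log(R/\eta)\rceil$ further chains of length $1+\lceil\log(2p)/\log(p_1/p_2)\rceil$, and keep the tails accepted by Algorithm~\ref{alg:test}. With probability at least $1-2\eta$, the subsets of the kept tails are exactly the frequent patterns.
\end{corollary}

An explicit list cannot in general be short. For integer $\rho$, take $p$ independent items of frequency $1/2$, with $p_1=2^{-\rho}$ and $p_2=p_1/2$. There are then $\binom p\rho$ maximal frequent patterns. This is why we represent $L$ by a membership test.

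\section{Optimality Analysis}\label{sec:opt}

In this section a \emph{procedure} is any randomized function of $n$ independent records that outputs a family $L$ of patterns. It may depend on $p,p_1,p_2$ and $\eta$, and its running time is not restricted. A method based on $M$ chains of length $D$ is a procedure with $n=MD$.

\subsection{Lower Bounds for Every Procedure}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\theta\le1/100$, $0<\eps\le1/2$ and $0<\eta\le1/4$. Put $p_1=\theta$, $p_2=(1-\eps)\theta$ and $k=\eps^{-1}\log(1/\theta)$, and let $p\ge16k$.
\begin{enumerate}
\item[(i)] A procedure that satisfies (a) and (b) of Theorem~\ref{thm:main} with probability at least $1-\eta$ on every data set must have
\[
n\ge\frac{c_0}{\eps^2\theta}\left(k\Lambda+\log\frac1\eta\right).
\]
\item[(ii)] A procedure that returns exactly the frequent patterns with probability at least $1-\eta$ on every data set with the gap $(p_2,p_1)$ must have
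\[
n\ge\frac{c_0}{\eps^2\theta}\left(\min\Big\{k,\frac1\theta\Big\}\Lambda+\log\frac1\eta\right).
\]
\end{enumerate}
\end{theorem}

Here $D=1$ and $\phi=\theta$, so part (i) matches \eqref{eq:M}. Part (ii) matches it when $\eps\ge\theta\log(1/\theta)$. In that range the number of records needed for exact recovery is
\[
\Theta\!\left(\frac{\log(1/\theta)}{\eps^3\theta}\log\frac pk+\frac1{\eps^2\theta}\log\frac1\eta\right).
\]
Thus the dependence on the gap is cubic, although it is quadratic for a single pattern.

The obstacle in (ii) is that the gap must hold for every pattern. Raising the frequency of one long pattern tends to push its neighbors into the gap. We avoid this by indexing the patterns near the threshold with the words of a low-density parity-check code \citep{gallager63}. Agreement between local assignments is expressed through the size of a union, a device familiar from hardness proofs for covering problems \citep{feige98}.

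\subsection{The Need for Closure}

One might hope that the gap alone lets the usual subsampling method reach the rate \eqref{eq:M}. It does not, however the threshold is chosen.

\begin{proposition}\label{prop:threshold}
Let $0<\theta\le1/100$ and $p\ge\theta^{-3}$. There is a data set with the gap $(\theta/2,\theta)$ such that, whenever
\[
n\le\frac{\log p}{144\,\theta^2\log(2/\theta)},
\]
with probability at least $1/2$ some infrequent pattern occurs in at least as many of the $n$ sampled records as some frequent pattern.
\end{proposition}

On this event no threshold on sample frequencies gives the right answer, even a threshold chosen after seeing the sample. For the same data set and constant $\eta$, Theorem~\ref{thm:main} needs only $O(\theta^{-1}\log(1/\theta)\log p)$ records. The closure step therefore saves a factor of order $1/(\theta\log^2(1/\theta))$.

\section{Conclusion}\label{sec:concl}

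The hypothesis under which \citet{lin21} classify one pattern is enough to recover all frequent patterns exactly. Closing each pattern in the sample makes the number of chains polynomial in $\rho$ and logarithmic in $p$, and each query takes polynomial time.

Some limitations remain. The lower bounds assume $\theta\le1/100$ and $p\ge16k$. For $\eps<\theta\log(1/\theta)$, our upper and lower bounds for exact recovery differ by a factor of up to $k\theta$, and we do not know the true rate. The gap of a particular data set may also be so narrow that \eqref{eq:M} exceeds its size. One can then use a smaller $p_2$, but only statements (a) and (b) are guaranteed. We have not optimized the constants or run experiments.

\appendix
\section*{Appendix A.}

This appendix contains the proofs. We begin with the results of Sections~\ref{sec:alg} and~\ref{sec:comp}.

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:old}.}
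A pattern $s$ is returned with probability $F(p_s^D)$, where $F(y)=1-(1-y)^M$. Since $F$ is concave on $[0,1]$ and $F(0)=0$, the ratio $F(y)/y$ is nonincreasing. Hence
\[
\Big(\frac{p_1}{p_2}\Big)^D\ge\frac{F(p_1^D)}{F(p_2^D)}\ge\frac{1-\eta_1}{\eta_2}.
\]
Also $Mp_1^D\ge F(p_1^D)\ge1-\eta_1$. The claim follows from $p_1^{-D}=(p_1/p_2)^{D\rho}$.
\qed

\medskip
Theorem~\ref{thm:main} rests on three lemmas. A \emph{thinned tail} of length $d$ from a distribution on itemsets is obtained by intersecting $d$ independent draws, and then deleting each remaining item independently with probability $u=e^{-\Lambda}$. Note that $u\le1/e$ and $pu\le k$.

\begin{lemma}\label{lem:chain}
Consider a distribution on sets of at most $p$ items, and let $h(s)$ be the probability that a draw contains $s$. Let $\gamma\in(0,1)$ and $d=1+\lceil\Lambda/\gamma\rceil$, and let $T$ be a thinned tail of length $d$. If $h(t)>0$ and $h(t\cup\{x\})\le(1-\gamma)h(t)$ for all $x\notin t$, then
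\[
\PP(T=t)\ge h(t)^d e^{-3k\Lambda}.
\]
\end{lemma}

\noindent\textbf{Proof.}
All $d$ draws contain $t$ with probability $h(t)^d$. Condition on this event, under which the draws are still independent. Let $W$ be the number of items outside $t$ in their intersection. The first draw has at most $p$ such items, and each belongs to a later draw with probability at most $1-\gamma$. Thus
\[
\E W\le p(1-\gamma)^{d-1}\le pu\le k .
\]
Given the draws, the deletions leave exactly $t$ with probability $(1-u)^{|t|}u^W$. We have $(1-u)^{|t|}\ge(1-u)^p\ge e^{-2pu}\ge e^{-2k\Lambda}$. By Jensen's inequality, $\E u^W\ge u^{\E W}\ge e^{-k\Lambda}$. Multiplying the three bounds proves the lemma.
\qed

\medskip
For the next two lemmas put
\[
\xi=\exp\big(12k\Lambda-\eps^2\phi M/8\big).
\]
Under \eqref{eq:M} we have $\xi\le\eta/3$.

\begin{lemma}\label{lem:complete}
With probability at least $1-\xi$, every stable pattern $t$ is $\delta$-closed and has $\hat f(t)\ge\psi$.
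\end{lemma}

\noindent\textbf{Proof.}
A stable $t$ satisfies $f(t)\ge\phi$ and $f(t\cup\{x\})\le(1-\eps)f(t)$ for $x\notin t$. Apply Lemma~\ref{lem:chain} to the distribution of $Z_1$ with $\gamma=\eps$. Since $\Lambda/\eps\ge2$, we have $d\le2\Lambda/\eps$, and so $f(t)^d\ge e^{-2k\Lambda}$. Each stable pattern therefore equals $T$ with probability at least $e^{-5k\Lambda}$. It follows that there are at most $e^{5k\Lambda}$ stable patterns.

Fix one of them. The multiplicative Chernoff bound gives
\begin{equation}\label{eq:c1}
\PP(\hat f(t)<\psi)\le e^{-\eps^2\phi M/8}.
\end{equation}
Suppose that $\hat f(t)\ge\psi$ but $t$ is not $\delta$-closed. Then for some $x\notin t$, fewer than $\delta M$ tails contain $t$ and miss $x$. Since $\psi>\delta$, the item $x$ lies in some tail $Z_m$.

For fixed $x$ and $m$, let $A$ count the tails other than $Z_m$ that contain $t$ and miss $x$. Then $A$ is independent of $Z_m$. It is binomial with $M-1$ trials and success probability at least $\eps\phi=2\delta$. Hence
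\[
\PP(A<\delta M)\le2^{\delta M}\,\E2^{-A}\le2^{\delta M}(1-\delta)^{M-1}\le2e^{-0.3\delta M}.
\]
Now sum over $m$ and $x$, using $\sum_x\PP(x\in Z_m)\le p$ and $Me^{-0.05\delta M}\le8/\delta$. The case under consideration has probability at most
\begin{equation}\label{eq:c2}
2pMe^{-0.3\delta M}\le\frac{32p}{\eps\phi}\,e^{-\eps\phi M/8}\le e^{6k\Lambda}e^{-\eps^2\phi M/8}.
\end{equation}
The last step uses $\log32\le2k$, $\log p\le k+\Lambda$, $\log(1/\eps)\le k$ and $\log(1/\phi)\le k$. Adding \eqref{eq:c1} and \eqref{eq:c2} over all stable patterns gives at most $e^{5k\Lambda}(1+e^{6k\Lambda})e^{-\eps^2\phi M/8}\le\xi$.
\qed

\begin{lemma}\label{lem:sound}
Assume $\xi\le1/2$. With probability at least $1-2\xi$, every $\delta$-closed $t$ with $\hat f(t)\ge\psi$ has $f(t)>(1-\eps)\phi$.
\end{lemma}

\noindent\textbf{Proof.}
For $j\ge0$, let $\mathcal E_j$ be the event that some $\delta$-closed $t$ satisfies
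\[
2^j\psi\le\hat f(t)<2^{j+1}\psi\qquad\text{and}\qquad f(t)\le(1-\eps)\phi .
\]
Put $\gamma_j=\eps/2^{j+2}$ and $d_j=1+\lceil\Lambda/\gamma_j\rceil\le5\cdot2^j\Lambda/\eps$. Choose $d_j$ indices from $\{1,\dots,M\}$ uniformly and independently, and let $T_j$ be the thinned intersection of the corresponding tails. We bound from both sides the probability of the event
\[
\mathcal G_j=\big\{\hat f(T_j)\ge2^j\psi\ \text{ and }\ f(T_j)\le(1-\eps)\phi\big\}.
\]

First fix tails $Z_1,\dots,Z_M$ for which $\mathcal E_j$ holds, with witness $t$. Since $\delta\ge\gamma_j\hat f(t)$, Lemma~\ref{lem:chain} applies to the empirical distribution with $h=\hat f$ and $\gamma=\gamma_j$. Moreover, $\log(1/\psi)\le\log(1/\phi)+\log(4/3)\le1.3\log(1/\phi)$. Thus $T_j=t$ with conditional probability at least
\[
\psi^{d_j}e^{-3k\Lambda}\ge\exp(-9.5\cdot2^jk\Lambda).
\]
When $T_j=t$, the event $\mathcal G_j$ occurs. Therefore
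\begin{equation}\label{eq:s1}
\PP(\mathcal G_j)\ge\PP(\mathcal E_j)\exp(-9.5\cdot2^jk\Lambda).
\end{equation}

Next condition instead on the chosen indices, on the tails with those indices, and on the deletions. This fixes $T_j$, while the other tails remain independent with their original distribution. If $f(T_j)\le(1-\eps)\phi$, then $M\hat f(T_j)$ is stochastically at most $d_j+\mathrm{Bin}(M,(1-\eps)\phi)$. The exponential Markov inequality with $\lambda=\eps/2$ gives
\[
\PP(\mathcal G_j)\le\exp\big(\lambda d_j-\lambda2^j\psi M+(e^\lambda-1)(1-\eps)\phi M\big).
\]
From $e^\lambda-1\le\lambda/(1-\lambda/2)$ we get
\[
(e^\lambda-1)(1-\eps)\le\lambda\,\frac{1-\eps}{1-\eps/4}\le\lambda2^j\Big(1-\frac{3\eps}4\Big).
\]
Since $\psi=(1-\eps/2)\phi$ and $\lambda d_j\le2.5\cdot2^jk\Lambda$, it follows that
\begin{equation}\label{eq:s2}
\PP(\mathcal G_j)\le\exp\big(2.5\cdot2^jk\Lambda-2^j\eps^2\phi M/8\big).
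\end{equation}
Together, \eqref{eq:s1} and \eqref{eq:s2} give $\PP(\mathcal E_j)\le\xi^{2^j}$. The sum over $j$ is at most $\xi/(1-\xi)\le2\xi$.
\qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}.}
The conclusions of Lemmas~\ref{lem:complete} and~\ref{lem:sound} hold together with probability at least $1-3\xi\ge1-\eta$. The first gives (b), by the definition \eqref{eq:L}. The second shows that every $s\in L$ has $p_s^D>(1-\eps)\phi\ge p_2^D$, which is (a).

Now assume the gap. By (a), every member of $L$ is frequent. Conversely, a frequent pattern lies in a maximal frequent pattern $t$. For $x\notin t$ the gap gives $p_{t\cup\{x\}}\le p_2\le(p_2/p_1)p_t$. So $t$ is stable, and (b) applies.
\qed

\medskip\noindent
\textbf{Proof of Corollary~\ref{cor:rho}.}
We have $D\log(p_1/p_2)=\log(1/\phi)/\rho$, and $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$. Hence $\eps\ge\frac12\min\{1,\log(1/\phi)/\rho\}$. This gives $1/\eps\le2\max\{1,\rho\}$ and $k\le2\max\{\log(1/\phi),\rho\}$. Substitute these bounds in \eqref{eq:M}, together with $1/\phi\le e/p_1$ and $\Lambda=O(\log(2p))$.
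\qed

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:query}.}
If the algorithm accepts, its final $t$ is $\delta$-closed, contains $s$ and has $\hat f(t)\ge\psi$. So $s\in L$.

Conversely, let $s\subseteq t^*$, where $t^*$ is $\delta$-closed and $\hat f(t^*)\ge\psi$. If $t\subseteq t^*$ and $x\notin t^*$, every tail that contains $t^*$ and misses $x$ also contains $t$ and misses $x$. There are at least $\delta M$ such tails, so $x$ is not added. Thus $t\subseteq t^*$ throughout, and the algorithm accepts.

After each addition $\hat f(t)>\psi-\delta>0$, so $|t|\le p$ and there are at most $p+1$ rounds. A round counts the items in the tails that contain $t$, which takes $O(Mp)$ operations.
\qed

\medskip\noindent
\textbf{Proof of Corollary~\ref{cor:list}.}
Let $d$ be the stated length and let $t$ be a maximal frequent pattern. A tail contains $t$ with probability at least $p_1^d\ge p_1^2(2p)^{-\rho}$. Given this, it has on average at most $p(p_2/p_1)^{d-1}\le1/2$ further items, as in Lemma~\ref{lem:chain}. So the tail equals $t$ with probability at least $1/R$. There are therefore at most $R$ maximal frequent patterns, and all of them occur as tails except with probability $Re^{-\log(R/\eta)}=\eta$. By Theorem~\ref{thm:main}, with probability at least $1-\eta$ the filter keeps exactly the frequent tails.
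\qed

\medskip
We turn to Section~\ref{sec:opt}. The constructions below describe a record as a random subset of a set of at most $p$ items. To obtain $p$ categorical features, give feature $j$ the value $0$ if there is a $j$th item and it is present. Otherwise give it an independent uniform value in $\{1,\dots,V\}$, where $1/V<p_2$. A pattern that uses a nonzero value has frequency at most $1/V$. Adding a nonzero value to a pattern of zeros multiplies its frequency by at most $1/V$. So gaps and stability are preserved, and the added randomness carries no information.

All the comparisons that establish gaps and stability below are strict. They therefore survive approximation by rational probabilities, that is, by finite data sets. For fixed $n$, the probability of any output is continuous in the distribution of a record. Hence it suffices to work with the distributions themselves.

We use the following standard facts \citep[Chapter~2]{tsybakov09}. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and it does not increase under a randomized map. Suppose that $\KL(P_j\|P_0)\le\kappa$ for $j=1,\dots,J$, with $J\ge16$. If $n$ draws identify $j$ with probability at least $3/4$, then Fano's inequality gives
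\begin{equation}\label{eq:fano}
n\kappa\ge\tfrac34\log J-\log2\ge\tfrac12\log J .
\end{equation}
If $n$ draws distinguish $P_1$ from $P_0$ with both error probabilities at most $\eta$, the Bretagnolle--Huber inequality gives
\begin{equation}\label{eq:bh}
n\kappa\ge\log\frac1{4\eta}.
\end{equation}

The next lemma is the usual random construction of parity checks \citep{gallager63}, included for completeness.

\begin{lemma}\label{lem:blocks}
Let $K$ be a positive multiple of $8$ and $[K]=\{1,\dots,K\}$. There are $8$-element sets $B_1,\dots,B_{K/2}$ with union $[K]$ such that every nonempty $S\subseteq[K]$ with $|S|\le K/1000$ meets some $B_i$ in exactly one element.
\end{lemma}

\noindent\textbf{Proof.}
Take the blocks of four independent uniform partitions of $[K]$ into sets of size $8$. Fix $S$ with $|S|=j\le K/1000$. If no block of a given partition meets $S$ exactly once, then $S$ lies in a union of $\ell=\lfloor j/2\rfloor$ of its blocks. This has probability at most
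\[
\binom{K/8}{\ell}\Big(\frac{8\ell}K\Big)^j\le\Big(\frac{eK}{4j}\Big)^{j/2}\Big(\frac{4j}K\Big)^j=\Big(\frac{4ej}K\Big)^{j/2}.
\]
The expected number of sets of size $j$ that fail in all four partitions is thus at most
\[
\Big(\frac{eK}j\Big)^j\Big(\frac{4ej}K\Big)^{2j}=\Big(\frac{16e^3j}K\Big)^j\le3^{-j}.
\]
The sum over $j\ge1$ is less than $1$.
\qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:lower}.}

\emph{Step 1: single items.}
Under $P_0$, let $p$ items be independent, each with frequency $a=(1-3\eps/2)\theta$. Under $P_j$, raise the frequency of item $j$ to $b=(1+\eps/2)\theta$. Under $P_j$ the pattern $\{j\}$ is stable, and every other nonempty pattern has frequency at most $a<p_2$. Under $P_0$ the same bound holds for all nonempty patterns. All these distributions have the gap, and a procedure as in (i) or (ii) tells them apart with error probability at most $\eta$. Also
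\[
\KL(P_j\|P_0)\le\frac{(b-a)^2}{a(1-a)}\le17\eps^2\theta .
\]
By \eqref{eq:fano} we get $17n\eps^2\theta\ge\frac12\log p\ge\log4$. Adding \eqref{eq:bh} gives $34n\eps^2\theta\ge\log(1/\eta)$.

If $k<8000$, then $k\Lambda\le8000\log p$ and the theorem follows. From now on assume $k\ge8000$. It remains to prove the terms containing $\Lambda$, since the larger of two lower bounds is at least their average.

\emph{Step 2: the items.}
Let $K$ be the largest multiple of $8$ not exceeding $k/4$ in case (i), and not exceeding $\min\{k/4,1/\theta\}$ in case (ii). Then $K\ge k/8$ and $K\ge\frac18\min\{k,1/\theta\}$, respectively. Put $Q=\lfloor(2p/K)^{1/7}\rfloor$. Since $2p/K\ge8p/k\ge128$, we have $Q\ge2$ and $\log Q\ge\frac1{14}\log(8p/k)\ge\Lambda/14$.

With the blocks of Lemma~\ref{lem:blocks}, define
\[
\mathcal C=\Big\{w\in\mathbb Z_Q^K:\ \sum_{l\in B_i}w_l=0\text{ for all }i\Big\}.
\]
This is the kernel of a homomorphism into $\mathbb Z_Q^{K/2}$, so $|\mathcal C|\ge Q^{K/2}\ge16$. By Lemma~\ref{lem:blocks}, applied to the support of their difference, distinct words of $\mathcal C$ differ in more than $K/1000$ coordinates.

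An item of \emph{type} $i$ is a pair $(i,v)$, where $v\in\mathbb Z_Q^{B_i}$ has coordinate sum zero. There are $KQ^7/2\le p$ items. Call the elements of $[K]\times\mathbb Z_Q$ \emph{switches}. The item $(i,v)$ \emph{needs} the switches $(l,v_l)$ for $l\in B_i$. Let $U(s)$ be the set of switches needed by the items of $s$.

A pattern is \emph{complete} if it has an item of every type. For complete $s$, the set $U(s)$ has a switch in every coordinate, so $|U(s)|\ge K$. Equality means that all items of $s$ are restrictions of a single word $w$, which then lies in $\mathcal C$. In that case
\[
s=s_w:=\{(i,w|_{B_i}):1\le i\le K/2\},\qquad U(s)=U_w:=\{(l,w_l):l\in[K]\}.
\]

\emph{Step 3: the constants.}
Put $\zeta=\theta^{1/2000}$ and $\tau=1500\eps$. Since $k\ge8000$, we have $\zeta\le e^{-4\eps}\le1-3\eps/2$. Since $\theta\le1/100$, we have $1-\zeta>1/500$. Hence $1-\zeta-\eps\ge(1-\zeta)/3>1/1500$, which means $\tau(1-\zeta-\eps)>\eps$. Consequently
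\[
\beta:=\max\Big\{e^{-2\eps},\ \frac{1+\tau\zeta}{1+\tau}\Big\}<1-\eps .
\]
Choose $\theta'\in(\theta,3\theta/2]$ with $\beta\theta'<p_2$. Define $\pi\in(0,1)$ and $q$ by
\[
\frac{\pi(1+\tau)}{1+\tau\pi}=2\theta',\qquad q=\pi^{1/K}.
\]
Then $\pi\le2\theta'\le3\theta\le\sqrt\theta$. Using $K\le k/4$, we obtain
\begin{equation}\label{eq:q}
q\le e^{-k\eps/(2K)}\le e^{-2\eps},\qquad q^{K/1000}\le\zeta .
\end{equation}

\emph{Step 4: the distributions.}
Under $\mu_0$, each switch is on independently with probability $q$. For $w\in\mathcal C$, let $\mu_w$ have density
\[
\frac{1+\tau\,\mathbf 1\{\text{all switches of $U_w$ are on}\}}{1+\tau\pi}
\]
with respect to $\mu_0$. Put $g=0$ in case (i) and $g=\theta$ in case (ii), so that $gK/2\le1/2$. A record from $P_w$ is generated as follows.
\begin{itemize}
\item With probability $1/2$, draw the switches from $\mu_w$ and take all items whose needed switches are on.
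\item For each $i$, with probability $g$, take all items whose type is not $i$.
\item With the remaining probability, take no item.
\end{itemize}
Define $P_0$ in the same way from $\mu_0$. Then
\begin{equation}\label{eq:kl}
\KL(P_w\|P_0)\le\chi^2(\mu_w\|\mu_0)=\frac{\tau^2\pi(1-\pi)}{(1+\tau\pi)^2}\le3\tau^2\theta .
\end{equation}

Only records of the first kind can contain a complete pattern $s$. Under $P_w$ such a pattern therefore has frequency
\[
p_s=\frac{q^{|U(s)|}+\tau q^{|U(s)\cup U_w|}}{2(1+\tau\pi)} .
\]
This gives $p_{s_w}=\theta'>p_1$. If $|U(s)|>K$, then $p_s\le q\theta'$. If $s=s_{w'}$ with $w'\ne w$, then $|U(s)\cup U_w|>K+K/1000$, and \eqref{eq:q} gives $p_s\le\theta'(1+\tau\zeta)/(1+\tau)$. So every complete pattern other than $s_w$ has
\[
p_s\le\beta\theta'<p_2 .
\]
Adding an item to $s_w$ gives such a pattern. Since $\beta<1-\eps$, the pattern $s_w$ is stable.

In case (ii), a pattern with no item of type $i$ lies in the $i$th record of the second kind. It also lies in a record of the first kind with positive probability. Its frequency therefore exceeds $\theta$, and $P_w$ has the gap $(p_2,p_1)$.

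\emph{Step 5: conclusion.}
In both cases, with probability at least $3/4$ under $P_w$, the only complete pattern in the output is $s_w$. So the procedure identifies $w$. By \eqref{eq:fano} and \eqref{eq:kl},
\[
3n\tau^2\theta\ge\frac12\log|\mathcal C|\ge\frac K4\log Q\ge\frac{K\Lambda}{56}.
\]
Substituting $\tau=1500\eps$ and the lower bounds on $K$ completes the proof.
\qed

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:threshold}.}
Take $r=\lfloor1/(2\theta)\rfloor$ types with $m=\lfloor p/r\rfloor$ items each. Then $r\ge1/(3\theta)$ and $m\ge\theta p\ge\max\{r^2,\sqrt p\}$. Put $q=(\theta/2)^{1/r}$. For each type $i$, with probability $\theta$ the record consists of all items whose type is not $i$. With the remaining probability $1-r\theta\ge1/2$ it is a \emph{base} record, containing each item independently with probability $q$.

A pattern that lacks some type has frequency greater than $\theta$. A pattern with an item of every type has frequency less than $q^r=\theta/2$. So the gap holds.

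Let $t$ consist of all items of types $2,\dots,r$. It is frequent, and $p_t\le\theta+q^r=3\theta/2$. Put $b=\lfloor12\theta n\rfloor$. By Markov's inequality, $t$ occurs in more than $b$ records with probability at most $1/8$.

There are fewer than $b$ base records with probability at most $1/8$. This is trivial if $b=0$. Otherwise $n\ge9$ and $b\le0.12n$, and Hoeffding's inequality bounds the probability by $\exp(-2\cdot0.38^2n)\le1/8$.

Suppose there are at least $b$ base records. Each item lies in all of the first $b$ of them, independently of the other items, with probability
\[
q^b\ge\exp\big(-36\,\theta^2n\log(2/\theta)\big)\ge p^{-1/4}\ge m^{-1/2}.
\]
The probability that some type has no such item is at most $re^{-\sqrt m}\le re^{-r}\le1/8$. If every type has one, choosing one from each type gives an infrequent pattern that occurs in at least $b$ records.

Thus, with probability at least $5/8$, an infrequent pattern occurs at least as often as $t$. Only finitely many values of $n$ are involved, so a close enough rational approximation gives one finite data set for which this probability is always at least $1/2$.
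\qed

\end{document}
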